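# What Hidden Variables Can Explain in a Dempster-Shafer Belief Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kłopotek [1] proposed to recover a Dempster-Shafer (DS) belief network from independence tests, and to introduce hidden variables when no directed acyclic graph (dag) fits. We determine what such variables can explain. For every dag whose hidden nodes are roots, we describe exactly the margins of its full (strictly positive), compositely measured DS networks. The description is a finite system of equations and inequalities in which the hidden frames do not appear. It rests on a theorem that converts signed weights into non-negative masses without changing independences.

If hidden variables act only on terminal nodes, d-separation is the only constraint on a full belief function. On every dag considered, DS networks reproduce all positive distributions obtainable from quantum or more general physical sources. Thus Bell's theorem fails for hidden variables that are ordinary random sets. Some inequalities nevertheless survive: we give a nested Markov distribution of six binary variables that no DS network on its dag explains.

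**Keywords:** Dempster-Shafer belief network; hidden variables; pseudo-belief functions; d-separation; nested Markov model.

## 1 Introduction

A joint belief function that factorizes along a graph can be handled by local computation [2]. Kłopotek [1] defined DS belief networks so that the factorization also expresses independence. The price is that the conditionals may have negative masses, although the joint distribution has none. He then showed how to recover the dag from data when one exists.

When none exists, his procedure may orient an edge in both directions. He attributes this to a hidden common cause, as in

$$X\to A\leftarrow \Lambda\to B\leftarrow Y. \tag{1}$$

He leaves open whether a network on the enlarged dag really has the observed belief function as its margin. In probability theory it often does not. The dag (1) is the one in Bell's theorem [6], and its margins obey inequalities that independence tests cannot detect.

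We answer the question for DS networks. In the case (1), every full belief function with the right independences is a margin. For a general dag, Theorem 2 gives a necessary and sufficient condition. On positive probability distributions, the resulting model fits into the known hierarchy as follows:

$$\text{Bayesian}\ \subseteq\ \text{quantum}\ \subseteq\ \text{generalized probabilistic}\ \subseteq\ \textbf{DS}\ \subseteq\ \text{nested Markov}.$$

The last two inclusions are proved here, and each is strict for some dag.

Section 2 gives the definitions and Section 3 reviews earlier work. Section 4 shows how negative weights can be removed. Section 5 proves the characterization. Section 6 treats dags for which it simplifies, and Section 7 exhibits an inequality that survives. Section 8 concludes.

## 2 Formal Definitions

Let $X_v$, $v\in N$, be variables with finite frames $\Xi_v$. A mass function $m$ assigns real numbers to the non-empty subsets of $\prod_v\Xi_v$. Its commonality function is $Q(A)=\sum_{B\supseteq A}m(B)$. It defines a *belief function* if $m\ge0$ with total $1$, and a *pseudo-belief function* if $Q\ge0$. Dempster's rule multiplies commonalities, up to a constant.

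As in the independence test of [1], we assume *composite measurement*: every focal set is a box $\prod_v A_v$. A belief function is then the law of a random box. Its margin on $I\subseteq N$ is described by

$$Q_I(S_I)=\Pr(S_v\subseteq A_v\text{ for all }v\in I),\qquad Q_\emptyset=1 .$$

Call a non-empty set $S\subseteq\Xi_v$ *live* if $Q_v(S)>0$. Let $L_v$ be the family of live sets, and put $L_I=\prod_{v\in I}L_v$. We use the signed sum

$$\sum\nolimits^{\pm}_{S}g(S)=\sum_{S\in L_v}(-1)^{|S|+1}g(S).$$

By inclusion-exclusion,

$$\sum\nolimits^{\pm}_{S_v}Q_I=Q_{I\setminus v}\qquad(v\in I). \tag{2}$$

By Möbius inversion, every real function $f$ on $L_I$ has unique *masses* $\hat f$ with $f(S)=\sum_{A\in L_I,\,A\supseteq S}\hat f(A)$. Inclusion is understood coordinatewise.

**Definition 1.** A function $f$ on $L_I$ is *full* if all its masses are strictly positive. A belief function is full if $Q_N$ is full.

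A belief function that gives positive mass to every box is full. So is a strictly positive probability distribution. In the latter case the live sets are the singletons, and signed sums are ordinary sums.

**Definition 2.** Let $D$ be a dag on $N$. A *kernel* for $v$ is a real function $k_v(S_v\mid S_{pa(v)})$ with $\sum^\pm_{S_v}k_v=1$. A belief function is a *DS network* on $D$ if, for some kernels,

$$Q_N=\prod_{v\in N}k_v\quad\text{on }L_N. \tag{3}$$

Summing (3) by means of (2) gives $Q_{v\cup pa(v)}=k_v\,Q_{pa(v)}$. Hence $k_v$ is the commonality of the conditional of [1], and (3) is the network equation of that paper. Where $Q_{pa(v)}$ vanishes, [1] admits any version of the conditional, and we take a normalized one.

The independence statement $I\perp I'\mid M$ of [1, 3] reads

$$Q_{I\cup I'\cup M}\,Q_M=Q_{I\cup M}\,Q_{I'\cup M}. \tag{4}$$

In a DS network, d-separation implies (4) [1]. The usual proof applies: signed summation of (3) expresses $Q_{I\cup I'\cup M}$ as a function of $S_{I\cup M}$ times a function of $S_{I'\cup M}$.

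From now on $N=V\cup H$. The nodes of $V$ are visible. The nodes of $H$ are hidden and have no parents. We write $\pi(v)$ for the visible parents of $v$, write $H(v)$ for its hidden parents, and extend both to sets by taking unions.

**Definition 3.** The dag $D$ *explains* a belief function on $V$ if it is the margin of a DS network on $D$, with arbitrary finite frames for the hidden nodes.

When the margin is a probability distribution, composite measurement is automatic. The visible part of each focal set is then a point, and the hidden roots are independent.

## 3 Hidden Variables in Literature

### 3.1 Probabilistic hidden variables

Margins of Bayesian networks satisfy independences, further equations [8], and inequalities such as those of Bell [6] and Pearl [7]. By the *equations of $D$* we mean all polynomial equations satisfied by the margins of all Bayesian networks on $D$, for the given visible frames. Evans [10] proved that these margins and the nested Markov model [9] have the same Zariski closure. Thus a positive distribution satisfies the equations of $D$ exactly when it is nested Markov.

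### 3.2 Physical hidden variables

Henson, Lal and Pusey [11] allowed hidden nodes to be sources in quantum theory or in any generalized probabilistic theory. Such sources can violate Bell's inequality, but they obey other inequalities, for example in the triangle dag of [12]. Their margins are nested Markov [13].

### 3.3 Signed weights and upper probabilities

Hidden variables with negative probabilities reproduce every no-signalling distribution on (1) [14, 15]. Becsi and Hoban [16] extended this to tree-structured dags with no arrows between visible nodes. They conjectured that signed weights always give the nested Markov model. Suppes and Zanotti [17] explained violations of Bell's inequality by upper probabilities that are not monotone, and hence are not plausibility functions.

### 3.4 Why these results do not settle the DS case

All the constructions of Section 3.3 give up the positivity of the joint model. A DS network keeps it: hidden and visible variables together form one random box with an ordinary probability law. Section 7 shows that this requirement changes the answer.

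Nor does anything new arise if the conditionals must be belief functions with vacuous margin on the parents, as in [5]. From each focal set of such a conditional one can select a function of the parents. These selections form a Bayesian network, which has the same visible margin whenever that margin is a probability distribution. The gain found below therefore comes from the improper conditionals of [1, 3, 4].

## 4 Removal of Negative Weights and Implications

The events $\{S\subseteq A_v\}$ overlap, which is why (2) has signs. We show that overlapping events can imitate arbitrary signed weights. The key step concerns one variable with vector-valued masses.

For a finite set $Y$, let $e_y$ be the unit vectors of $\mathbb R^Y$, and put $\mathbf 1=\sum_y e_y$. A cone need not contain $0$.

**Lemma 1.** *Let $K\subseteq\mathbb R^Y$ be an open convex cone containing all $e_y$, and let $\mu\in K$. There are a finite set $\Xi$ and vectors $w(A)\in K$, one for each non-empty $A\subseteq\Xi$, such that*

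$$\sum_A w(A)=\mu,\qquad \sum_{A\supseteq S}w(A)=\gamma(S)\,e_{y(S)}\quad(\emptyset\ne S\subseteq\Xi).$$

*Here $\gamma(S)>0$, and the map $S\mapsto y(S)$ is onto $Y$.*

*Proof.* Consider assignments $w$, not identically zero, of vectors in $K\cup\{0\}$ to the non-empty subsets of a finite frame. Call $w$ *admissible* if each $w^*(S)=\sum_{A\supseteq S}w(A)$ is a non-negative multiple of a unit vector.

Let $R$ be the set of totals $\sum_Aw(A)$ of admissible assignments. It contains every $e_y$ and is closed under positive scaling. It is closed under addition, by taking disjoint unions of frames. So $R$ is a convex cone.

*Step 1. If $r\in R$, $z\in K$ and $r+z$ is a unit vector, then $z$ lies in the closure $\bar R$.*

Let $w$ be admissible on $\Xi$ with total $r$, and put $w(\emptyset)=z$. For $n\ge2$, take the grid $\{1,\dots,n\}^{\Xi}$ as a new frame. A *subcube of direction* $A\subseteq\Xi$ is a subset of the grid obtained by fixing all coordinates outside $A$. There are $n^{|\Xi\setminus A|}$ of them, and those of direction $\emptyset$ are the points. Give each subcube of direction $A$ the mass $n^{-|\Xi|}w(A)$, and give all other sets mass $0$.

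Let $S$ be a non-empty subset of the grid, and let $\Delta$ be the set of coordinates that are not constant on $S$. Then $S$ lies in exactly one subcube of direction $A$ if $A\supseteq\Delta$, and in none otherwise. Its commonality is therefore

$$n^{-|\Xi|}\sum_{A\supseteq\Delta}w(A).$$

The sum equals $w^*(\Delta)$ if $\Delta\neq\emptyset$, and $r+z$ if $\Delta=\emptyset$. So the new assignment is admissible. Its total is $\sum_{A\subseteq\Xi} n^{-|A|}w(A)$, which tends to $z$ as $n\to\infty$.

*Step 2. $K\subseteq R$.*

For small $\eta>0$ we have $e_y-\eta\mathbf 1\in K$ and $\eta\mathbf 1\in R$. Step 1 gives $e_y-\eta\mathbf 1\in\bar R$. Adding non-negative vectors, we see that $\bar R$ contains a neighbourhood of $e_y$. A convex subset of $\mathbb R^Y$ has the same interior as its closure, so $e_y$ is interior to $R$.

Now let $z\in K$. For small $\eta>0$ we have $e_y-\eta z\in R$, and Step 1 gives $\eta z\in\bar R$. Hence $K\subseteq\bar R$. Since $K$ is open, $K\subseteq R$.

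*Step 3. Removal of zeros.*

Choose $\delta>0$ with $\mu-\delta\mathbf 1\in K$, and take an admissible assignment with this total. Adjoin new points $\xi_y$, $y\in Y$, and give $\{\xi_y\}$ the mass $\delta e_y$. The resulting $w$ is admissible with total $\mu$.

For each $S$ choose $y(S)$ with $w^*(S)\in[0,\infty)e_{y(S)}$, and add $\eta^{|S|}e_{y(S)}$ to $w^*(S)$. By Möbius inversion the masses become

$$w(A)+\eta^{|A|}\bigl(e_{y(A)}+O(\eta)\bigr).$$

They lie in $K$ for small $\eta>0$. The total becomes $\mu+\sum_yt_ye_y$ with $t_y=O(\eta)$.

Finally, subtract $t_ye_y$ from the mass of $\{\xi_y\}$ for each $y$. This restores the total and keeps that mass in $K$. The only commonality it changes is that of $\{\xi_y\}$, which remains a positive multiple of $e_y$. ∎

For several variables, fix live families $L_v$, $v\in V$. For each $h\in H$ fix a finite set $Y_h$ and real weights $\mu_h\in\mathbb R^{Y_h}$. Given a real function $f$ on $L_V\times Y_H$ and a set $J\subseteq H$, put

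$$f_J(S_V;y_{H\setminus J})=\sum_{y_J}f(S_V;y_H)\prod_{h\in J}\mu_h(y_h).$$

**Theorem 1.** *Suppose that $f_J(\,\cdot\,;y_{H\setminus J})$ is full for all $J$ and all $y_{H\setminus J}$, and that the masses of $f_H$ sum to $1$. Then there are finite frames $\Xi_h$, surjections $y_h$ from the non-empty subsets of $\Xi_h$ onto $Y_h$, positive functions $\gamma_h$, and a full belief function on $V\cup H$ such that, for all $J\subseteq H$,*

$$Q_{V\cup(H\setminus J)}(S)=f_J\bigl(S_V;(y_h(S_h))_{h\notin J}\bigr)\prod_{h\notin J}\gamma_h(S_h). \tag{5}$$

*Moreover $\sum^\pm_S\gamma_h(S)=\sum_y\mu_h(y)$.*

*Proof.* For $A\in L_V$, let $F_A$ be the multilinear form on $\prod_h\mathbb R^{Y_h}$ whose value at $(e_{y_h})_h$ is $\hat f(A;y_H)$. The hypothesis says that $F_A>0$ whenever, for each $h$, the $h$-th argument is a unit vector or $\mu_h$.

These finitely many inequalities persist when the arguments range over small open balls around those vectors. Let $K_h$ be the set of positive combinations of points of the balls in $\mathbb R^{Y_h}$. It is an open convex cone. By multilinearity, every $F_A$ is positive on $\prod_hK_h$.

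Apply Lemma 1 to $K_h$ and $\mu_h$, obtaining $w_h$, $y_h$ and $\gamma_h$. Define

$$m(A,A_H)=F_A\bigl((w_h(A_h))_{h\in H}\bigr)>0 .$$

Summing over $A_h\supseteq S_h$ replaces the $h$-th argument by $\gamma_h(S_h)e_{y_h(S_h)}$. Summing over all $A_h$ replaces it by $\mu_h$. This proves (5) and shows that the total mass is $1$.

Inclusion-exclusion gives $\sum^\pm_S\gamma_h(S)e_{y_h(S)}=\sum_Aw_h(A)=\mu_h$. Adding the coordinates proves the last claim. ∎

**Corollary 1.** *Let a compositely measured pseudo-belief function of total mass $1$ have all marginal commonalities strictly positive. Then some full belief function, on other frames, satisfies exactly the same independence statements.*

*Proof.* Take $V=\emptyset$ and $f=Q$. Let $Y_h$ consist of the non-empty subsets of the original frame, with $\mu_h(S)=(-1)^{|S|+1}$. By (2), the $f_J$ are the marginal commonalities. When (5) is substituted into (4), the factors $\gamma_h$ cancel, and the maps $y_h$ are onto. ∎

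## 5 Principles for Construction of a Network with Hidden Variables

We give each visible node a private copy $T_v\in L_{\pi(v)}$ of the values of its visible parents. This splitting of nodes is a familiar device in causal inference; see [13].

**Definition 4.** Let $U_v$ be the space of real functions $g(S_v\mid T_v)$ on $L_v\times L_{\pi(v)}$. A *table* on $W\subseteq V$ is an element of $\bigotimes_{v\in W}U_v$, that is, a real function $q(S_W\mid T_W)$. Its *diagonal* $\operatorname{diag}q$ is the function on $L_V$ obtained by setting $T_v=S_{\pi(v)}$ for all $v\in W$.

We consider systems of tables $q_{W,J}$, for $W\subseteq V$ and $J\subseteq H$, with $q_{\emptyset,J}=1$. The table $q_{W,J}$ is meant to describe $W$ when the hidden variables in $J$ are free and the others are held fixed.

**Principle H1.** For $v\in W$, $\ \sum^\pm_{S_v}q_{W,J}=q_{W\setminus v,J}$. In particular, the sum does not depend on $T_v$.

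**Principle H2.** $q_{W,J}=q_{W,J\cap H(W)}$.

**Principle H3.** If $W$ and $W'$ are disjoint and have no common parent in $J$, then $q_{W\cup W',J}=q_{W,J}\otimes q_{W',J}$.

**Principle H4.** For every $J$, the function $\operatorname{diag}q_{V,J}$ is full.

No sign condition is imposed off the diagonal. We can now state the main result.

**Theorem 2.** *A full belief function on $V$, with commonality $Q_V$, is the margin of a full DS network on $D$ if and only if some system of tables satisfies H1–H4 and $\operatorname{diag}q_{V,H}=Q_V$.*

The criterion consists of finitely many linear and quadratic equations and strict linear inequalities. For rational data it is therefore decidable. We prove it after three lemmas.

**Lemma 2.** *Take any DS network on $D$ and live sets $S^0_h$, $h\in H$. Define*

$$q_{W,J}(S_W\mid T_W)=\sum\nolimits^{\pm}_{S_J}\ \prod_{h\in J}Q_h(S_h)\prod_{v\in W}k_v\bigl(S_v\mid T_v,\ S_{H(v)\cap J},\ S^0_{H(v)\setminus J}\bigr).$$

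*These tables satisfy H1–H3. Moreover, $\operatorname{diag}q_{V,J}$ is the commonality of the visible box, conditioned in the ordinary sense on the event that $S_h^0\subseteq A_h$ for all $h\in H\setminus J$.*

*Proof.* H1 and H2 follow from the normalization of $k_v$ and $Q_h$. Under the hypothesis of H3, the sum splits into two factors. By (2) and (3),

$$Q_{V\cup(H\setminus J)}(S_V,S^0_{H\setminus J})=\operatorname{diag}q_{V,J}(S_V)\prod_{h\in H\setminus J}Q_h(S^0_h).$$

The last product is the probability of the conditioning event, because the roots are independent. ∎

For the converse we pass to cumulants. Define tables $\kappa_{B,J}$, for non-empty $B\subseteq V$, recursively by

$$q_{W,J}=\sum_{\mathcal P}\ \bigotimes_{B\in\mathcal P}\kappa_{B,J}, \tag{6}$$

where $\mathcal P$ runs over the partitions of $W$. Call $B$ *$J$-connected* if it cannot be split into two non-empty parts with no common parent in $J$.

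**Lemma 3.** *For fixed $J$, Principles H1 and H3 together are equivalent to the following conditions.*

(i) *For $v\in B$, the sum $\sum^\pm_{S_v}\kappa_{B,J}$ is $1$ if $B=\{v\}$, and $0$ otherwise.*

(ii) *$\kappa_{B,J}=0$ unless $B$ is $J$-connected.*

*Proof.* Substituting (i) and (ii) into (6) gives H1 and H3. For the converse, use induction on $|B|$. The case $|B|=1$ is immediate, so let $|B|\ge2$.

For (i), sum (6) with $W=B$ over $S_v$. The partitions having $\{v\}$ as a block contribute $q_{B\setminus v,J}$, which is the whole left side. The other partitions with at least two blocks contribute $0$ by induction. So the remaining term is $0$.

For (ii), let $B=W\cup W'$ be a splitting. The partitions refining it contribute $q_{W,J}\otimes q_{W',J}=q_{B,J}$. Every other partition with at least two blocks has a block meeting both parts, and vanishes by induction. ∎

The next lemma realizes the tables with signed weights, using hidden values that are all close to zero. The decomposition into products of centred functions is borrowed from the tangent-space argument of Evans [10].

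**Lemma 4.** *Assume H1–H3. There are finite sets $E_h$, and kernels $k_v(\lambda)\in U_v$ depending polynomially on vectors $\lambda_h\in\mathbb R^{E_h}$, $h\in H(v)$, with the following property. For each $\delta>0$ there are real weights $\mu_h$ on $\{0,\delta\}^{E_h}$, of sum $1$, such that for every $J$*

$$G_J(\lambda_{H\setminus J})=\sum_{\lambda_J}\ \prod_{h\in J}\mu_h(\lambda_h)\ \bigotimes_{v\in V}k_v(\lambda)$$

*is a polynomial that does not depend on $\delta$ and has constant term $q_{V,J}$.*

*Proof.* Put $\theta_{B,J}=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\kappa_{B,J'}$, so that $\kappa_{B,J}=\sum_{J'\subseteq J}\theta_{B,J'}$. Let $U_v^0$ consist of the functions in $U_v$ whose signed sum over $S_v$ is zero.

By Lemma 3, $\theta_{B,\emptyset}$ vanishes unless $B=\{v\}$, in which case it is the kernel $q_{v,\emptyset}$. For $J\neq\emptyset$, we have:

- $\theta_{B,J}\in\bigotimes_{v\in B}U_v^0$, by Lemma 3(i).
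- $\theta_{B,J}=0$ unless $B$ is $J$-connected, by Lemma 3(ii).
- $\theta_{B,J}=0$ unless $J\subseteq H(B)$, since by H2 and (6) the table $\kappa_{B,J}$ depends on $J$ only through $J\cap H(B)$.

Write each non-zero $\theta_{B,J}$ with $J\ne\emptyset$ as a finite sum of products $\bigotimes_{v\in B}g_{\alpha,v}$ with $g_{\alpha,v}\in U_v^0$. The index $\alpha$ runs over all these terms, and $(B_\alpha,J_\alpha)$ denotes the pair to which $\alpha$ belongs. Every node of $B_\alpha$ has a parent in $J_\alpha$, and every node of $J_\alpha$ has a child in $B_\alpha$.

Let $E_h$ be the set of pairs $(\alpha,v)$ with $h\in J_\alpha$, $v\in B_\alpha$ and $h\to v$. The pairs with the same $\alpha$ form a *group*. Define the kernels

$$k_v(\lambda)=q_{v,\emptyset}+\sum_{\alpha:\,v\in B_\alpha}g_{\alpha,v}\prod_{h\in J_\alpha\cap H(v)}\lambda_{h,\alpha,v}.$$

Each variable occurs in only one kernel, so $\bigotimes_vk_v$ contains only square-free monomials.

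The square-free monomials in $\lambda_h$ form a basis of the functions on $\{0,\delta\}^{E_h}$. We may therefore prescribe their sums against $\mu_h$. Let the sum be $1$ if the variables of the monomial form a union of groups, possibly empty, and $0$ otherwise. Then $\mu_h$ has total $1$, and $G_J$ does not depend on $\delta$.

To find the constant term, set $\lambda_h=0$ for $h\notin J$ and expand the product. Each node $v$ selects either $q_{v,\emptyset}$ or a term $\alpha$. Suppose a selection contributes, and $v$ selects $\alpha$. Then each $h\in J_\alpha\cap H(v)$ belongs to $J$, and all its children in $B_\alpha$ select $\alpha$. By connectedness, all of $B_\alpha$ selects $\alpha$, and $J_\alpha\subseteq J$.

Conversely, every selection made of such complete blocks has weight $1$. The constant term is therefore

$$\sum_{\mathcal P}\bigotimes_{B\in\mathcal P}\ \sum_{J'\subseteq J}\theta_{B,J'}=q_{V,J}.\qquad∎$$

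*Proof of Theorem 2.* Necessity follows from Lemma 2. If the network is full, each conditional law in that lemma gives positive mass to every box of $L_V$.

For sufficiency, apply Lemma 4 and put

$$Y_h=\{0,\delta\}^{E_h},\qquad f(\,\cdot\,;\lambda)=\operatorname{diag}\bigotimes_vk_v(\lambda).$$

Then $f_J=\operatorname{diag}G_J$, and in particular $f_H=Q_V$. As $\delta\to0$, the functions $f_J(\,\cdot\,;\lambda_{H\setminus J})$ converge to $\operatorname{diag}q_{V,J}$, uniformly on $Y_{H\setminus J}$. Fullness is an open condition. By H4, the hypothesis of Theorem 1 therefore holds for small $\delta$.

That theorem gives a full belief function with visible margin $Q_V$ and with

$$Q_N(S)=\prod_{h\in H}\gamma_h(S_h)\ \prod_{v\in V}k_v\bigl((y_h(S_h))_{h\in H(v)}\bigr)(S_v\mid S_{\pi(v)}).$$

Since $\sum^\pm_S\gamma_h(S)=1$, every factor is a kernel for its node. This is (3). ∎

## 6 When Equations Suffice

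Call a family $(q_W)_{W\subseteq V}$ a *simple system* if it satisfies H1 and H3 with $J=H$. Put $V_J=\{v\in V:H(v)\subseteq J\}$.

**Lemma 5.** *Let $(q_W)$ be a simple system with $\operatorname{diag}q_V=Q_V$, where $Q_V$ is the commonality of a belief function.*

(a) *If $\operatorname{diag}q_{V_J}\cdot\prod_{v\notin V_J}Q_v$ is full for every $J$, then $Q_V$ is the margin of a full DS network on $D$.*

(b) *If $Q_V$ is a probability distribution, it satisfies the equations of $D$.*

*Proof.* The tables

$$q_{W,J}=q_{W\cap V_J}\otimes\bigotimes_{v\in W\setminus V_J}Q_v$$

satisfy H1–H3. For H3, note that all hidden parents of a node of $V_J$ lie in $J$. So (a) follows from Theorem 2.

For (b), Lemma 4 with $J=H$ expresses the distribution by the marginalization formula of a Bayesian network, with normalized real parameters. This formula is polynomial on an affine parameter space in which the positive parameters form a non-empty open set. A polynomial identity valid for positive parameters is thus valid for all. ∎

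By Lemmas 2 and 5(b), every positive distribution explained by $D$ is nested Markov.

**Theorem 3.** *Suppose that every child of a hidden node is terminal. Then $D$ explains a full belief function on $V$ if and only if that function satisfies all independence statements on $V$ given by d-separation in $D$.*

*Proof.* Necessity is the soundness of d-separation. For sufficiency, let $Z$ be the set of visible nodes with no hidden parent. The nodes of $O=V\setminus Z$ are terminal, so $\pi(V)\subseteq Z$. For $W\subseteq O$ put $p_W=Q_{W\cup Z}/Q_Z$. The assumed independences give:

- $Q_Z=\prod_{z\in Z}Q_{z\cup\pi(z)}/Q_{\pi(z)}$.
- $p_W$ depends on $S_Z$ only through $S_{\pi(W)}$.
- $p_{W\cup W'}=p_Wp_{W'}$ if $W$ and $W'$ are disjoint and have no common hidden parent.

For each fixed $S_Z$, form the cumulants $\kappa_B$ of the functions $p_W$ by (6). They satisfy conditions (i) and (ii) of Lemma 3 with $J=H$. They depend on $S_Z$ only through $S_{\pi(B)}$.

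Turn $\kappa_B$ into a table by reading the value of each $z\in\pi(B)$ from the private copy of one of its children in $B$. For $z\in Z$ put $\kappa_z=Q_{z\cup\pi(z)}/Q_{\pi(z)}$. Set all other cumulants to zero.

By Lemma 3, formula (6) now defines a simple system. It satisfies $\operatorname{diag}q_{Z\cup W}=Q_{Z\cup W}$ for all $W\subseteq O$. Since $V_J\supseteq Z$, we get $\operatorname{diag}q_{V_J}=Q_{V_J}$. Margins of a full belief function are full, and so are their products over disjoint sets of variables. Lemma 5(a) applies. ∎

This settles the example (1) from [1]. It is enough that $X\perp\{B,Y\}$ and $Y\perp\{A,X\}$.

For instance, take uniform independent $x,y\in\{0,1\}$, values $a,b=\pm1$, and

$$P(a,b\mid x,y)=\tfrac14\bigl(1+\rho\,ab\,(-1)^{xy}\bigr),\qquad 0\le\rho<1 .$$

A Bayesian network on (1) requires $\rho\le1/2$, and a quantum source requires $\rho\le1/\sqrt2$. A DS network exists for every $\rho<1$.

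For positive distributions, Theorem 3 also strengthens the theorem of Becsi and Hoban [16]. It needs no tree structure, and it produces a joint model with non-negative masses.

**Theorem 4.** *Suppose that each visible node has at most one hidden parent. Then $D$ explains a positive probability distribution $P$ if and only if $P$ satisfies the equations of $D$.*

*Proof.* Necessity was noted after Lemma 5. For sufficiency, partition $V$ into *cells*: the sets of children of the hidden nodes, and singletons for the remaining nodes. Fix a topological order. For a cell $C$ put

$$g_C=\prod_{v\in C}P(x_v\mid x_{<v}).$$

Let $\mathcal A_C$ be the set of functions $\operatorname{diag}q_C$, where $(q_W)_{W\subseteq C}$ ranges over the families satisfying H1. It is an affine space.

First suppose that $P$ is a positive margin of a Bayesian network. Its tables from Lemma 2, with $J=H$, satisfy

$$P(x_{\le v})=\prod_C\operatorname{diag}q_{\{u\in C:\,u\le v\}}.$$

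The product defining $g_C$ then telescopes to $\operatorname{diag}q_C$, as in [8]. Thus $g_C\in\mathcal A_C$.

After clearing denominators, the conditions $g_C\in\mathcal A_C$ are polynomial equations in $P$. They hold for all positive margins, and by continuity for all margins. So they are among the equations of $D$, and they hold for the given $P$.

Choose a corresponding family for each cell, and put $q_W=\bigotimes_Cq_{W\cap C}$. This is a simple system with $\operatorname{diag}q_V=\prod_Cg_C=P$. Each $V_J$ is a union of cells, so $\operatorname{diag}q_{V_J}$ is a product of positive functions $g_C$. Lemma 5(a) applies. ∎

In particular, no inequality beyond positivity survives on a dag with a single hidden variable. This includes Pearl's instrumental inequality [7].

**Theorem 5.** *Let $D$ be any dag with hidden roots. Suppose that a positive distribution $P$ is the diagonal of a simple system of non-negative tables. Then $P$ is the margin of a full DS network on $D$. In particular, this holds for every positive distribution produced on $D$ by quantum or generalized probabilistic sources in the sense of [11].*

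*Proof.* By H1, $\operatorname{diag}q_{V_J}(x)$ is a sum of entries of $q_V$, one of which is $P(x)$. It is therefore positive, and Lemma 5(a) applies.

In the framework of [11], each visible node performs a test chosen according to the values of its visible parents. Let $q_W(x_W\mid T_W)$ be the probability of the outcomes $x_W$ when the tests in $W$ are chosen according to $T_W$ and all other systems are discarded. The uniqueness of the discarding operation gives H1. The product rule for disconnected circuits gives H3. ∎

The inclusion in Theorem 5 can be strict. In the triangle dag, three visible nodes $A,B,C$ have one hidden parent for each pair. There are no d-separations among them, so by Theorem 3 every positive distribution is explained. All generalized probabilistic theories obey the entropy inequality $I(A:B)+I(B:C)\le H(B)$ [11]. Three almost identical fair bits violate it.

## 7 When Equations Do Not Suffice

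Theorems 3 and 4 might suggest that Principle H4 never excludes a positive nested Markov distribution. It does, and allowing networks that are not full does not help.

Let $D^*$ have visible nodes $s,r,t,a,b,c$, visible arrows $s\to r\to t\to b$, and four hidden nodes:

$$h_1\to s,t;\qquad h_2\to s,a;\qquad h_3\to r,c;\qquad h_4\to a,b,c.$$

The visible variables take values $\pm1$, denoted by the same letters. Put $z=sr$, $\rho=3/4$, $p(1)=3/4$ and $p(-1)=1/4$. Define

$$P=\tfrac1{32}\,p(t)\,(1+\rho z)\,(1-\rho\,ac+\rho z\,ab-\rho z\,bc). \tag{7}$$

The three signs $ac$, $-z\,ab$ and $z\,bc$ have product $-1$, so their sum is at most $1$. Hence $P$ is a positive probability distribution.

**Theorem 6.** *The distribution (7) satisfies all the equations of $D^*$, but it is not the margin of any DS network on $D^*$.*

*Proof.* *The equations.* Write $s^*,r^*,t^*$ for the private copies held by $r,t,b$, respectively. Take the cumulants

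$$\kappa_s=\kappa_a=\kappa_b=\kappa_c=\tfrac12,\qquad \kappa_t=p(t),\qquad \kappa_r=\tfrac12(1+\rho\,rs^*),$$

$$\kappa_{ac}=-\tfrac14\rho\,ac,\qquad \kappa_{bc}=-\tfrac14\rho^2\,bc,$$

$$\kappa_{rbc}=\tfrac18(\rho^3-\rho)\,rs^*\,bc,\qquad \kappa_{stab}=\tfrac18\rho\,p(t^*)\,t\,t^*r^*s\,ab,$$

and set all others to zero. They satisfy the conditions of Lemma 3 with $J=H$.

Any two of the four non-singleton blocks intersect. So the diagonal of (6) for $W=V$ is

$$\tfrac1{32}\,p(t)\Bigl[(1+\rho z)(1-\rho\,ac-\rho^2bc+\rho z\,ab)+(\rho^3-\rho)z\,bc\Bigr].$$

Since $z^2=1$, this equals (7). Now apply Lemma 5(b).

*Three tables determined by $P$.* Suppose that a DS network on $D^*$ has margin $P$. Let $q_W=q_{W,H}$ be its tables from Lemma 2. We use H1 and H3 repeatedly. Summing out a node that is not a parent of any remaining node commutes with taking the diagonal.

Summing $P$ over $b,t,r,s$, in this order, gives

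$$q_{ac}=\tfrac14(1-\rho\,ac).$$

Summing $P$ over $a,b,c$ gives $q_{st}(s,t\mid r)\,q_r(r\mid s)=\frac14p(t)(1+\rho z)$. Further summation over $t$ and then $r$ shows that

$$q_r=\tfrac12(1+\rho z),\qquad q_{st}=\tfrac12p(t),\qquad q_t=p(t).$$

Summing $P$ over $a$ alone gives $q_{st}\,q_{rbc}$. Hence $q_{rbc}(r,b,c\mid s,t)=\frac18(1+\rho z)(1-\rho z\,bc)$. Summing this over $r$ gives

$$q_{bc}(b,c\mid t)=\tfrac14(1-\rho^2bc).$$

Summing $P$ over $c$ alone gives $q_r\,q_{stab}$. Hence $q_{stab}(s,t,a,b\mid r,t)=\frac18p(t)(1+\rho z\,ab)$. Its sum over $s$ is $q_t\,q_{ab}$, so

$$q_{ab}(a,b\mid t)=\tfrac14 .$$

These three tables are margins of $q_{abc}$. Therefore

$$\sum_{a,b,c}(ab+bc+ac)\,q_{abc}(a,b,c\mid t^*=1)=-\rho^2-\rho=-\tfrac{21}{16}.$$

The entries sum to $1$, and $ab+bc+ac\ge-1$ always. (This is the classical three-variable inequality; see [18].) So $q_{abc}(\,\cdot\mid t^*=1)$ has a negative entry. We now show that it cannot have one.

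*A suitable value of $h_1$.* Let $A$ be the random set of $h_1$. For $r=\pm1$, let $B_r$ be the set of points $\xi$ with

$$\Pr(\xi\in A,\ X_r=r,\ X_t=1)=0.$$

Then $\Pr(A\cap B_r\ne\emptyset\mid s,r)\le P(t=-1\mid s,r)=1/4$.

The node $s$ d-separates $h_1$ from $r$. By (4), the commonality of $A$ given $(s,r)$, and hence its law, does not depend on $r$. So, given $s$, the non-empty set $A$ avoids $B_1\cup B_{-1}$ with probability at least $1/2$. Choose a point $\xi$ outside this union. Then $\{\xi\}$ is live, and $k_t(1\mid r,\{\xi\})>0$ for both values of $r$.

*The contradiction.* Apply Lemma 2 with $S^0_{h_1}=\{\xi\}$ and $J=\{h_2,h_3,h_4\}$. The diagonal of $q_{V,J}$ is non-negative. Since $t$ has no parent in $J$, we have

$$q_{V,J}=k_t(t\mid r^*,\{\xi\})\otimes q_{V\setminus t,J}.$$

Put $t=1$ on the diagonal and divide by $k_t$. This gives

$$q_{V\setminus t,J}(s,r,a,b,c\mid s^*=s,\ t^*=1)\ge0 .$$

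Sum over $r$, which by H1 removes the dependence on $s^*$, and then over $s$. We obtain $q_{abc,J}(\,\cdot\mid t^*=1)\ge0$. But $h_1$ is not a parent of $a$, $b$ or $c$, so $q_{abc,J}=q_{abc}$ by H2. This is the required contradiction. ∎

By Lemma 4, the distribution (7) does have a model on $D^*$ with negative probabilities. DS hidden variables are therefore strictly weaker than signed ones.

## 8 Summary and Outlook

We have characterized the margins of full, compositely measured DS networks with hidden roots. Principles H1–H3 are equations. Principle H4 says that the visible masses stay positive when any set of hidden variables is held fixed. Theorem 1 shows that non-negativity of the joint masses imposes no further condition.

For learning from data this has two consequences. When hidden variables act on terminal nodes, as in the example (1) from [1], independence tests are a complete check of the proposed explanation, which is false in probability theory. For general dags, even all the equations together are not a complete check.

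Several questions remain open. Theorem 2 concerns full networks. For networks with vanishing masses, Lemma 2 gives a necessary condition, and we do not know the exact one. Theorems 3, 4 and 6 are not affected by this gap. We have not treated hidden nodes with parents, or focal sets that are not boxes. Finally, the frames constructed in Lemma 1 are very large, and their least possible size is unknown.
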